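# Orthonormal Radial Basis Function Networks for Function Learning

Claude

*Autonomous unpublished manuscript*

Abstract— **In this paper, the question of whether a radial basis function (RBF) network can be orthonormal is studied. For networks with at least three inputs, with centers on a lattice, and with nodes whose overlap decays like a Gaussian, the answer is complete. Such a network can be orthonormal and have the $L^2$ approximation property if and only if the lattice is even and unimodular. In particular, the number of inputs must be a multiple of eight. In those dimensions an explicit network is constructed, and it is shown that no network of this kind converges faster than first order. For multiscale networks, the centers, widths, and profiles are allowed to be arbitrary. It is shown that in two or more dimensions, no localized family of radial functions is an orthonormal basis of $L^2$, and that the same obstruction applies to biorthogonal pairs.**

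## I. Introduction

MANY SCHEMES for learning a function from data represent it as a weighted sum of localized nodes. Two properties of the nodes are especially convenient. The first is radial symmetry, which defines the RBF network [2]: a node responds only to the distance between the input and its center. The second is orthonormality, which makes the weights unique and allows each of them to be estimated by a sample average.

Zhang, Walter, Miao, and Lee [1] observed that the usual RBF families are non-orthogonal and redundant. They replaced them by orthonormal scaling functions, and obtained a wavelet network that is universal, consistent, and rapidly convergent for smooth functions. In doing so they gave up radial symmetry. It is natural to ask whether this sacrifice is necessary. Orthogonalizing a given RBF family does not settle the matter, since linear combinations of nodes with different centers are generally not radial.

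In this work, we show that the sacrifice is necessary, with one family of exceptions. For the single-scale architecture of [1], with $d\ge3$ inputs and Gaussian-type localization, radial symmetry and orthonormality are compatible exactly on the even unimodular lattices, such as $E_8$ and the Leech lattice. Even there, the rapid convergence of the wavelet network is lost. For complete, localized multiscale bases in $d\ge2$ dimensions, there are no exceptions.

Radial symmetry has been pursued in wavelet theory by several authors. Papadakis *et al.* [3] constructed radial multiresolution systems, but these are redundant frames. The operator-like wavelets of Khalidov *et al.* [5] are non-redundant and can be built from RBF's, but they are generally not radial themselves. Rauhut and Rösler [6] constructed orthonormal wavelets for the subspace of radial functions, which is a different problem. The lack of radial orthonormal systems has also been noted as an obstacle in field theory [7].

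The closest negative results known to us concern special cases. Romero *et al.* [4] proved that a radial refinable function cannot have compact support. Fuglede [8] and Iosevich *et al.* [9] showed that a ball has no orthogonal basis of exponentials, which excludes one particular node, the ideal isotropic lowpass kernel. Our results go further in three respects. First, the profile is unknown and no refinement equation is assumed. Secondly, the single-scale condition is both necessary and sufficient. Thirdly, the multiscale result assumes no lattice structure.

Several ideas are borrowed. The use of complex Gaussians to produce double zeros at the lengths $\sqrt{2n}$ comes from sphere packing and Fourier interpolation [10]–[12]. Our Lemma 1 is a variant, under stronger decay, of the uniqueness theorem of Kulikov, Nazarov, and Sodin [13], and is proved by classical entire function methods. The multiscale argument is in the spirit of Battle's commutator proof of the Balian–Low theorem [14].

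The rest of the paper is arranged as follows. Section II collects notation. The networks are described in Section III and their properties in Section IV. Section V is a summary, and the proofs are in the Appendices.

## II. Lattices and Radial Functions

Here, we recall the few notions that are needed. A full account of lattices can be found in [15].

### A. Lattices

A lattice is a set $\Lambda=A\mathbf Z^d$, where $A$ is an invertible matrix. Its volume is $|\det A|$ and its dual is $\Lambda^*=A^{-T}\mathbf Z^d$. It is *even unimodular* if it has volume one and all its squared lengths are even integers. In this case $\Lambda^*=\Lambda$. Such lattices exist if and only if $d$ is a multiple of eight [15].

For a set $Z$ of positive numbers, possibly with multiplicities, define its density by

$$D(Z)=\inf_{\eta>0}\ \liminf_{T\to\infty}\frac{\#\,(Z\cap[T,(1+\eta)T])}{\eta T}. \tag{1}$$

We write $D(\Lambda)$ for the density of the set of distinct squared lengths $\{|k|^2:k\in\Lambda,\ k\ne0\}$. The product $D(\Lambda)D(\Lambda^*)$ does not change when $\Lambda$ is rescaled.

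### B. Radial Functions

A function is radial about $c$ if it depends only on $|x-c|$, and simply radial if $c=0$. We use the Fourier transform $\mathcal Ff(\xi)=\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. For a radial $\varphi\in L^1\cap L^2$, real or complex, let

$$g(x)=\int\varphi(z+x)\overline{\varphi(z)}\,dz,\qquad G=\hat g=|\hat\varphi|^2. \tag{2}$$

Thus $g(x)$ is the inner product of two nodes whose centers differ by $x$. We say that $\varphi$ has *Gaussian overlap* if $|g(x)|\le Ce^{-c|x|^2}$ for some $c>0$. This holds, for example, if $\varphi$ has compact support or is bounded by a Gaussian.

## III. Orthonormal RBF Networks

In this section, we describe the single-scale network, give an explicit node, and then describe multiscale networks.

### A. Single-Scale Networks

Let $\Lambda$ have volume one, which is only a choice of units, and let $\varphi$ be radial. As in [1], the hidden nodes at scale $2^M$ are

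$$\varphi_{M,k}(x)=2^{Md/2}\varphi(2^Mx-k),\qquad k\in\Lambda .$$

They are orthonormal exactly when

$$g(0)=1,\qquad g(k)=0\quad\text{for } k\in\Lambda\setminus\{0\}. \tag{3}$$

The best approximation of $f$ by the network is then

$$f_M=\sum_{k\in\Lambda}\langle f,\varphi_{M,k}\rangle\varphi_{M,k}. \tag{4}$$

We call $(\varphi,\Lambda)$ an *orthonormal RBF network* if (3) holds and $\|f-f_M\|\to0$ for every $f\in L^2(\mathbf R^d)$. The latter is the $L^2$ approximation property. Without it the problem is trivial, since small disjoint bumps satisfy (3). The network has the *universal approximation* property if $f_M\to f$ uniformly for every continuous $f$ with compact support.

Nodes with a common covariance matrix, centered on the cubic grid, are reduced to this setting by a linear change of variables.

### B. A Node for Dimensions 8, 16, 24, …

In this subsection and in Appendix A, radial functions are written as functions of $t=|x|^2$. Let $d$ be a multiple of eight and let $y>0$ be small. Put

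$$S(t)=\frac{\sin(\pi t/2)}{\pi t/2},\qquad a_n=e^{-2\pi n(1/y-1)},\qquad b_n=-\pi(1/y-1)a_n,$$

and

$$I(t)=e^{-\pi t}\sum_{n\ge1}\,[a_n+b_n(t-2n)]\,S(t-2n)^2,\qquad w(t)=e^{-\pi t/y}-I(t). \tag{5}$$

Thus $w$ is a narrow Gaussian with $w(0)=1$, slightly corrected so that $w$ and $w'$ vanish at $t=2,4,6,\dots$. Define

$$G(t)=(1-\cos\pi t)\,\hat w(t)+(\cos\pi t)\,w(t), \tag{6}$$

where $\hat w$ is the $d$-dimensional Fourier transform. It is shown in Appendix A that $G$ has a smooth real square root $F$ with $F(0)=1$. The node is $\varphi=\hat F$.

### C. Multiscale Networks

A multiscale network draws its nodes from a basis $\{f_n\}$ of the whole of $L^2(\mathbf R^d)$. We allow each $f_n$ its own center $c_n$ and its own profile. The family is called *localized* if $|x-c_n|f_n\in L^2$ and, for every compact $K\subset\mathbf R^d\setminus\{0\}$,

$$\sum_n\sum_{l=1}^d|\langle u,(x_l-c_{n,l})f_n\rangle|^2\le C_K\|u\|^2\qquad\text{whenever } \operatorname{supp}\hat u\subset K. \tag{7}$$

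This follows from the usual wavelet-type bounds. Specifically, suppose that the nodes are grouped into levels $j$, that each cube of side $2^{-j}$ contains the centers of at most $C$ nodes of level $j$, and that these nodes satisfy

$$|f_n(x)|\le C2^{jd/2}(1+2^j|x-c_n|)^{-d-2}. \tag{8}$$

By Schur's test, level $j$ contributes $O(4^{-j})\|u\|^2$ to (7), which is summable over $j\ge0$. If levels $j<0$ are present, suppose also that their functions $2^{-j|\alpha|}\partial^\alpha f_n$, $|\alpha|\le2$, satisfy (8). Writing $u=\Delta(\Delta^{-1}u)$ and integrating by parts bounds the contribution of such a level by $O(4^j)\|u\|^2$.

## IV. Properties of Orthonormal RBF Networks

In this section, we state the results. They concern existence, convergence rates, and completeness.

### A. Existence and Convergence Rates

The first question is which lattices can carry an orthonormal RBF network. We have the following:

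**Theorem 1:**

*Let $d\ge3$ and let $\Lambda\subset\mathbf R^d$ be a lattice of volume one. There is an orthonormal RBF network on $\Lambda$ with Gaussian overlap if and only if $\Lambda$ is even unimodular. Hence such networks exist if and only if $d$ is a multiple of eight.*

*In that case, for small $y$, the node of Section III-B is a real Schwartz function that gives such a network on every even unimodular lattice in $\mathbf R^d$. This network also has the universal approximation property.*

Sufficiency is proved in Appendix A, and necessity in Appendices B and C. The idea of the necessity proof is to count zeros. Orthonormality forces $g$ to vanish at every nonzero length of $\Lambda$. Approximation forces $\hat g$ to vanish twice at every nonzero length of $\Lambda^*$. An uncertainty principle then requires

$$D(\Lambda)D(\Lambda^*)<1/2.$$

This product is $1/4$ for even unimodular lattices and at least $1/2$ for all others. There is no room to spare, since it equals $1/2$ for the root lattices $D_4$, $E_6$, and $E_7$.

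It is also of interest to know how fast these networks converge.

**Theorem 2:**

*Let $d\ge3$ and let $(\varphi,\Lambda)$ be any orthonormal RBF network with Gaussian overlap. Then $\varphi$ does not have compact support, and there is a $\kappa>0$ such that*

$$\lim_{M\to\infty}2^M\|f-f_M\|=\kappa\|\nabla f\| \tag{9}$$

*for every band-limited $f\in L^2(\mathbf R^d)$.*

The proof is in Appendix B. Notice that no amount of smoothness of $f$ improves the rate in (9).

The network of Section III-B can be trained without solving any equations. Let $x_1,\dots,x_N$ be i.i.d. and uniform on a unit cube that supports $f\in H^1(\mathbf R^d)$. Let $Y_i$ be $f(x_i)$ plus independent noise of mean zero and fixed finite variance. Following [1], replace the weights in (4) by $N^{-1}\sum_iY_i\varphi_{M,k}(x_i)$, and call the result $f_{M,N}$.

These weights are unbiased. Since $\sum_k\varphi_{M,k}^2\le C2^{Md}$, their variances sum to $O(2^{Md}/N)$. Orthonormality and the bound (A5) below give

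$$E\|f-f_{M,N}\|^2=O(4^{-M}+2^{Md}/N). \tag{10}$$

This is $O(N^{-2/(d+2)})$ when $2^M$ is of order $N^{1/(d+2)}$.

### B. Complete Bases

One might hope to escape Theorems 1 and 2 by using many scales, many profiles, or irregular centers. For localized bases of $L^2$ this is impossible, even if orthonormality is weakened to biorthogonality.

**Theorem 3:**

*Let $d\ge2$. No localized orthonormal basis of $L^2(\mathbf R^d)$ consists of functions that are radial about their centers. More generally, there is no pair of dual Riesz bases $\{f_n\}$, $\{\tilde f_n\}$, both localized with centers $c_n$, such that $f_n$ and $\tilde f_n$ are radial about $c_n$ for every $n$.*

The proof is in Appendix D. The restriction $d\ge2$ is needed, since the one-dimensional Lemarié–Meyer wavelets are localized, orthonormal, and symmetric about their centers.

### C. Relation to Wavelet and Frame Networks

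The tensor product networks of [1] exist in every dimension. They can have compact support and any prescribed order of convergence, and they extend to orthonormal wavelet bases. Theorems 1–3 show that, under the stated localization, each of these four properties is lost when the nodes are required to be radial. On the other hand, redundant radial systems exist in every dimension [3]. The obstruction therefore comes from combining radial symmetry with orthogonality.

## V. Summary

In this paper, we determined the lattices in three or more dimensions that carry an orthonormal RBF network with Gaussian overlap. They are the even unimodular lattices. The networks on them converge at exactly first order. We also showed that localized radial functions never form an orthonormal basis, or a biorthogonal pair of bases, in two or more dimensions.

Some cases are not settled. Theorem 1 does not cover the plane, where the squared lengths of the square and hexagonal lattices have density zero. Nor does it cover slower decay or non-lattice centers. For future work, it would also be of interest to know whether Theorem 3 holds without localization.

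## Appendix A

In this appendix, we prove the sufficiency part of Theorem 1. Put $s=d/2$, which is a multiple of four. Recall that

$$\mathcal F[e^{-\pi zt}]=z^{-s}e^{-\pi t/z},\qquad \operatorname{Re}z>0. \tag{A1}$$

We have

$$S(t)^2=\int_{-1}^1(1-|\tau|)e^{i\pi\tau t}d\tau,\qquad tS(t)^2=\frac2\pi\int_0^1\sin(\pi\tau t)\,d\tau .$$

Hence (5) can be written as

$$I(t)=\int_{-1}^1\rho(\tau)e^{-\pi(1-i\tau)t}d\tau,\qquad \sup|\rho|=O(y^{-1}e^{-2\pi/y}). \tag{A2}$$

It follows that $w$, $\hat w$, $G$, and $\hat G$ are superpositions of functions $e^{-\pi zt}$ with $z$ in a compact subset of the open right half-plane. They are therefore Schwartz functions with Gaussian decay. They are also real.

*Orthonormality:* Let $h=e^{-\pi zt}$. By (A1),

$$\mathcal F[e^{i\pi t}h]=(z-i)^{-s}e^{-\pi t/(z-i)},\qquad \mathcal F[e^{-i\pi t}\hat h]=(1+iz)^{-s}e^{-\pi tz/(1+iz)} .$$

Now $1+iz=i(z-i)$, $i^s=1$, and $z/(1+iz)=-i+1/(z-i)$. Thus the second transform is $e^{i\pi t}$ times the first. The same holds with $i$ replaced by $-i$. Adding the two cases and superposing, we obtain

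$$\mathcal F[(\cos\pi t)\hat w]=\mathcal F[(\cos\pi t)w]\qquad\text{at } t=0,2,4,\dots .$$

By (6), $\hat G(2n)=w(2n)$. That is,

$$\hat G(0)=1,\qquad \hat G(2n)=0\quad (n\ge1). \tag{A3}$$

*The square root:* Since $\operatorname{Re}\,(1-i\tau)^{-1}\ge1/2$ for $|\tau|\le1$, (A1) and (A2) show that $I$, $\hat I$, and each of their derivatives are $O(y^{-1}e^{-2\pi/y}e^{-\pi t/2})$ on $t\ge0$. For small $y$, therefore,

$$\hat w=y^se^{-\pi yt}-\hat I$$

is positive everywhere, and $w$ is positive on $[0,1/4]$. Hence $G>0$ on $[0,1/4]$, and $G(0)=1$.

For $t\ge1/4$, write $G=2\sin^2(\pi t/2)\,V$, where

$$V(t)=\hat w(t)+\frac{(\cos\pi t)\,w(t)}{2\sin^2(\pi t/2)} .$$

On this range, $w$ and each of its derivatives are $O(e^{-1/(2y)}e^{-\pi t/2})$. Since $w$ vanishes twice at each zero of the sine, Taylor's formula gives the same bounds for the quotient. Thus, for small $y$,

$$V(t)=y^se^{-\pi yt}(1+R(t)),\qquad |R|\le1/2, \tag{A4}$$

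and every derivative of $R$ is bounded.

Define $F=\sqrt G$ on $[0,2)$ and $F=\sqrt{2V}\sin(\pi t/2)$ on $[1/4,\infty)$. The two definitions agree where both apply. By (A4), $F$ is a real radial Schwartz function, and so is $\varphi=\hat F$. The overlap of $\varphi$ is $\hat G$, which has Gaussian decay. By (A3), condition (3) holds on every even unimodular lattice.

*Approximation:* Since $F(0)=1$ and $F$ vanishes on $\Lambda^*\setminus\{0\}$, we have $\int\varphi=1$ and, by Poisson summation, $\sum_k\varphi(x-k)=1$. The kernel $\sum_k\varphi(x-k)\varphi(z-k)$ therefore has integral one in $z$. It is bounded by $C(1+|x-z|)^{-d-2}$. Hence

$$|f_M(x)-f(x)|\le C\int(1+|z|)^{-d-2}\,|f(x+2^{-M}z)-f(x)|\,dz. \tag{A5}$$

This gives uniform convergence for continuous $f$ with compact support. By Minkowski's inequality, it also gives $L^2$ convergence for $f\in L^2$, and $\|f-f_M\|\le C2^{-M}\|\nabla f\|$ for $f\in H^1$.

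## Appendix B

In this appendix, we prove Theorem 2 and the necessity part of Theorem 1. Two lemmas are used.

**Lemma 1:** *Let $g\not\equiv0$ be continuous and radial, with Gaussian decay. Write $g(x)=u(|x|^2)$ and $\hat g(\xi)=v(|\xi|^2)$. Then $v$ is entire. Suppose that its positive zeros, counted with multiplicity, have density $D_v>0$. Then $u$ is also entire, and the density $D_u$ of its positive zeros satisfies $D_uD_v<1$.*

*Proof:* Suppose that $|g(x)|\le Ce^{-\pi a|x|^2}$. The function

$$v(z^2)=\int g(x)e^{-2\pi izx_1}dx$$

is even and entire in $z$, and is $O(e^{\pi(\operatorname{Im}z)^2/a})$. Thus $v$ is entire of exponential type. Its indicator $h(\theta)=\limsup_{r\to\infty}r^{-1}\log|v(re^{i\theta})|$ satisfies

$$h(\theta)\le(\pi/a)\sin^2(\theta/2). \tag{B1}$$

We use three standard facts about a nonzero function of exponential type [17, Lecture 8]. Its indicator is finite. The bound $\log|v(re^{i\theta})|\le h(\theta)r+o(r)$ holds uniformly in $\theta$. If a linear combination of $\cos\theta$ and $\sin\theta$ dominates $h$ at the ends of an interval shorter than $\pi$, it does so throughout the interval.

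Put $a'=-h(0)/\pi\ge0$. Choose $0<\theta_0<\pi$ and let $\zeta=\tan(\theta_0/2)$. Applying the third fact on $[0,\theta_0]$ and $[-\theta_0,0]$, we obtain from (B1)

$$h(\theta)\le-\pi a'\cos\theta+\pi b|\sin\theta|\quad(|\theta|\le\theta_0),\qquad b=\frac{\zeta}{2a}+\frac{a'(1-\zeta^2)}{2\zeta}.$$

Hence $v_1(t)=v(t)e^{\pi a't}$ satisfies $\log|v_1(t)|\le\pi b|\operatorname{Im}t|+o(|t|)$ in this sector. Moreover, $\log|v_1(T)|=o(T)$ along some real sequence $T\to\infty$.

Apply Jensen's formula on the disc $|t-T|\le\eta T$, with $\eta$ so small that the disc lies in the sector. If $n(r)$ counts the zeros within distance $r$ of $T$, then

$$\int_0^{\eta T}\frac{n(r)}r\,dr\le2b\eta T+o(T).$$

By (1) and Fatou's lemma, the left side divided by $T$ has lower limit at least $2D_v\eta$. Therefore

$$D_v\le\frac{\zeta}{2a}+\frac{a'(1-\zeta^2)}{2\zeta}\qquad\text{for all }\zeta>0. \tag{B2}$$

If $a'=0$, letting $\zeta\to0$ gives $D_v=0$. Thus $a'>0$, and $\hat g$ has Gaussian decay. It follows that $u$, too, is entire of exponential type.

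We may now let $a$ increase to the finite value $-h_u(0)/\pi$, where $h_u$ is the indicator of $u$. Inequality (B2) persists, and it also holds with the roles of $u$ and $v$ exchanged. Taking $\zeta=\sqrt{aa'}$ gives

$$D_v\le\sqrt{a'/a}\,(1-aa'/2),\qquad D_u\le\sqrt{a/a'}\,(1-aa'/2).$$

Since $D_v>0$, the common factor $1-aa'/2$ lies in $(0,1)$. Hence $D_uD_v<1$. ∎

**Lemma 2:** *Let $d\ge3$ and let $\Lambda$ have volume one. Then $D(\Lambda)$ and $D(\Lambda^*)$ are positive. Their product is $1/4$ if $\Lambda$ is even unimodular, and is at least $1/2$ otherwise.*

Lemma 2 is proved in Appendix C.

Now let $(\varphi,\Lambda)$ be an orthonormal RBF network with Gaussian overlap, and let $g$, $G$, $u$, $v$ be as in (2) and Lemma 1. We begin with a standard computation (see, e.g., [16]). Orthonormality gives $\sum_{k\in\Lambda^*}G(\xi+k)=1$ almost everywhere. Since $G$ is continuous and nonnegative,

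$$0\le G(\xi+k)\le1-G(\xi)\qquad\text{for all }\xi\text{ and all } k\in\Lambda^*\setminus\{0\}. \tag{B3}$$

If $f$ is band-limited and $M$ is large, Parseval's formula on a cell of $2^M\Lambda^*$ gives

$$\|f-f_M\|^2=\int|\hat f(\xi)|^2\,[1-G(2^{-M}\xi)]\,d\xi. \tag{B4}$$

The approximation property therefore forces $G(0)=1$. By (B3), $v$ vanishes at every nonzero squared length of $\Lambda^*$. These zeros are at least double, because $v\ge0$ on the positive axis. Thus $D_v\ge2D(\Lambda^*)>0$, while $D_u\ge D(\Lambda)$ by (3). Lemma 1 gives $D(\Lambda)D(\Lambda^*)<1/2$. By Lemma 2, $\Lambda$ is even unimodular, which completes the proof of Theorem 1.

Since $u$ is entire and not identically zero, $\varphi$ cannot have compact support. Next, $v'(0)\le0$ because $G\le1$. If $v'(0)=0$, then (B3) gives $G(\xi+k)=O(|\xi|^4)$, so the zeros of $v$ just found have multiplicity at least four. Then

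$$D_uD_v\ge4D(\Lambda)D(\Lambda^*)=1,$$

contrary to Lemma 1. Hence $v'(0)<0$, and (B4) gives (9) with $\kappa^2=-v'(0)/4\pi^2$. This proves Theorem 2.

## Appendix C

In this appendix, we prove Lemma 2. Let $Q$ be the quadratic form on $\mathbf Z^d$ that gives the squared lengths of $\Lambda$.

### A. Irrational Lattices

Suppose that $Q$ is not proportional to a rational form. The same is then true for $\Lambda^*$, so it suffices to show that $D(\Lambda)=\infty$.

Write $Q$ as a combination of rational forms, with coefficients that are linearly independent over $\mathbf Q$. The real span of these forms contains $Q$ and has dimension at least two. It therefore contains a positive definite rational form $Q_1$ and a rational form $Q_2$ not proportional to $Q_1$. For integer vectors, $Q(x)=Q(z)$ implies

$$Q_1(x)=Q_1(z),\qquad Q_2(x)=Q_2(z). \tag{C1}$$

The first equation defines an irreducible nondegenerate quadric in $\mathbf C^{2d}$, which contains no affine subspace of dimension greater than $d$. The components of (C1) have dimension $2d-2>d$, so each has degree at least two.

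By Pila's theorem [18], an irreducible affine variety of dimension $n$ and degree $\nu$ has $O(R^{n-1+1/\nu+\epsilon})$ integer points of size at most $R$. Thus there are $O(T^{d-5/4+\epsilon})$ pairs with $Q(x)=Q(z)\le(1+\eta)T$. The shell $T\le Q\le(1+\eta)T$ contains at least $c_\eta T^{d/2}$ integer points. By the Cauchy–Schwarz inequality, $Q$ takes at least $cT^{5/4-\epsilon}$ values there. Hence $D(\Lambda)=\infty$.

### B. Rational Lattices

Otherwise, rescale $\Lambda$ so that the values of $q(x)=|x|^2/2$ on it are integers without a common factor. There is then a positive integer $\ell$ such that $q'=\ell q$ has the same property on $\Lambda^*$. Notice that $\ell=1$ exactly when the rescaled lattice is even unimodular. Indeed, $\ell=1$ gives both $\Lambda\subset\Lambda^*$ and $\Lambda^*\subset\Lambda$.

For a prime $p$, let $\delta_p$ be the measure of the set of values of $q$ over the $p$-adic integers $\mathbf Z_p$, where $\mathbf Z_p$ has measure one. This set is compact and is invariant under multiplication by squares, so its boundary is contained in $\{0\}$. Outside a finite set $P$ of primes, every element of $\mathbf Z_p$ is represented primitively. Hence the integers represented over every $\mathbf Z_p$ have density $\prod_p\delta_p$.

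We use the following local-global theorem. Every sufficiently large integer that is primitively represented over every $\mathbf Z_p$ is represented over $\mathbf Z$. For $d\ge4$ there are no exceptions [19, Ch. 11]. For $d=3$ the exceptions lie in finitely many square classes [20].

A locally represented integer with bounded valuations at the primes of $P$ is a bounded square times one that is locally represented primitively. The integers that violate the valuation bound have arbitrarily small density when the bound is large. Therefore the values of $q$ over $\mathbf Z$ also have density $\prod_p\delta_p$, which is positive. Denoting quantities that belong to $q'$ by a dash, we obtain

$$D(\Lambda)D(\Lambda^*)=\frac14\prod_p\gamma_p,\qquad \gamma_p=\ell_p\,\delta_p\,\delta_p', \tag{C2}$$

where $\ell_p$ is the power of $p$ in $\ell$. It suffices to prove three statements:

1) $\gamma_p=1$ if $p$ does not divide $\ell$;
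2) if $d\ge4$ and $p$ divides $\ell$, then $\gamma_p\ge2$;
3) if $d=3$, then $\gamma_2\ge2$, and $\gamma_p\ge1$ for odd $p$.

Over $\mathbf Z_p$, the form $q$ is an orthogonal sum of blocks [19, Ch. 8]. For odd $p$, the blocks are $p^e\varepsilon x^2$, where $\varepsilon$ is a unit. For $p=2$, they are $2^{e-1}\varepsilon x^2$ and $2^eE$, where $E$ is the binary form $xz$ or $x^2+xz+z^2$. List the exponents, once for each variable, as $e_1\le\dots\le e_d$.

Call $q$ *odd*, and put $\chi=1$, if $p=2$ and some one-variable block has exponent $e_1$. Otherwise put $\chi=0$. Since the values of $q$ have no common factor, $e_1=\chi$. Passing to the dual lattice preserves the kinds of the blocks and negates their exponents. Hence $\ell_p=p^{e_d+\chi'}$. Put

$$A=e_2-e_1,\qquad B=e_3-e_2,\qquad m=e_{d-1}-e_2,\qquad \sigma=p^{A+\chi}\delta_p .$$

Since $e_d=\chi+A+m+A'$, we have

$$\gamma_p=p^m\sigma\sigma'. \tag{C3}$$

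If $d\ge4$, then $B,B'\le m$. If $d=3$, then $m=0$, $B=A'$, and $B'=A$.

### C. Odd Primes

A diagonal form with unit coefficients represents a set of measure $p/(2p+2)$ if it has one variable. It represents all elements of even valuation, a set of measure $p/(p+1)$, if it has two. It represents all of $\mathbf Z_p$ if it has three. This gives statement 1) and the following lower bounds for $\sigma$:

| | $A=0$ | $A=1$ | $A\ge2$ |
|---|---|---|---|
| $B=0$ | $1$ | $3/2$ | $27/8$ |
| $B\ge1$ | $3/4$ | $9/8$ | $27/8$ |

For the entry $3/2$, notice that all elements of odd valuation are represented in addition to the values of the first block, so that $\delta_p>1/2$.

For $d=3$, the table gives $\gamma_p\ge1$, $9/8$, or $81/64$, according as none, one, or both of $A,A'$ are positive. Now let $d\ge4$ and let $p$ divide $\ell$.

- If $m\ge2$, then $\gamma_p\ge9(3/4)^2>2$.
- If $m=1$ and $A+A'>0$, then $\gamma_p\ge3(9/8)(3/4)>2$. If $m=1$ and $A=A'=0$, both forms represent every element of even or odd valuation, so $\gamma_p=p$.
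- If $m=0$, then $A+A'>0$, and the first row gives $\gamma_p>2$ unless $\{A,A'\}=\{0,1\}$. If $A=1$ and $A'=0$, then $q$ represents every $\varepsilon x^2+p\mathbf Z_p$. Hence $\gamma_p\ge\sigma\ge(p+1)/2\ge2$.

### D. The Prime Two

*Forms that are not odd:* Here $A=0$ and $\sigma=\delta_2$, and $q$ has a block $E$. This block represents all elements of even valuation, so $\sigma\ge2/3$. The next block improves the bound as follows.

- If $B\le1$, there is a further block $E$, $2E$, or $\varepsilon x^2$. The block $2E$ supplies all elements of odd valuation. In the other two cases, a fixed unit plus an arbitrary unit runs through $2\mathbf Z_2$. Thus $\sigma=1$.
- If $B=2$ and there is a block $4E$, then all of $8\mathbf Z_2$ is represented, and $\sigma\ge3/4$.
- If $B=2$ and there is a block $2\varepsilon x^2$, the sets $4^j(2\varepsilon+4\cdot\text{units})$, $j\ge0$, add measure $1/6$. Thus $\sigma\ge5/6$.

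*Odd forms:* Let $X$ be uniform on $\mathbf Z_2^d$. For odd $a$, the quadratic Gauss sums of the blocks give

$$\big|\mathbf E\,e^{2\pi iaq(X)/2^j}\big|^2\le\prod_{i}2^{-(j-e_i)_+},$$

and the left side is zero when $j=1$. Apply the Cauchy–Schwarz inequality and Parseval's formula to the distribution of $q(X)$ modulo $2^J$, and let $J\to\infty$. There are $2^{j-1}$ frequencies with denominator $2^j$, and $e_1=1$. We obtain

$$\frac1{\delta_2}\le1+\sum_{j\ge2}2^{-(j-e_2)_+-(j-e_3)_+}\le A+\beta,$$

where $\beta=4/3$, $5/3$, or $2$, according as $B=0$, $B=1$, or $B\ge2$. Hence

$$\sigma\ge\frac{2^{A+1}}{A+\beta}\ge1. \tag{C4}$$

We now combine these bounds in (C3). For $m=1$, $m=2$, and $m\ge3$, they give $\gamma_2\ge2$, $\gamma_2\ge4(3/4)^2$, and $\gamma_2\ge8(2/3)^2$, respectively. It remains to treat $m=0$.

Suppose first that both forms are odd. For $d\ge4$, (C4) gives $\gamma_2\ge9/4$. For $d=3$, we may assume $A\ge A'$. The cases $(A,A')=(0,0)$, $(1,0)$, $(1,1)$, and $A\ge2$ give the lower bounds $9/4$, $72/35$, $9/4$, and $2$.

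Suppose next that one form, say $q'$, is not odd. Then $e_2=\dots=e_d$, and all blocks with this exponent are binary. If $A=0$, then $d$ is even, $\ell$ is odd, and $\gamma_2=1$. This is the only case in which $\ell$ is odd. Otherwise $q$ is odd with $B=0$, and there are three possibilities.

- If $A=1$, then $\sigma'=1$ and $q$ contains $\varepsilon x^2+4E$. This represents all of $4\mathbf Z_2$ with $x$ even, and all of $\varepsilon+4\mathbf Z_2$ with $x$ odd. Hence $\delta_2\ge1/2$ and $\gamma_2\ge2$.
- If $A=2$, then $\sigma\ge12/5$. Either $B'=0$, or $d=3$ and the last block of $q'$ has one variable. Thus $\sigma'\ge5/6$ and $\gamma_2\ge2$.
- If $A\ge3$, then $\gamma_2\ge(48/13)(2/3)>2$.

This proves statements 1)–3), and hence Lemma 2.

## Appendix D

In this appendix, we prove Theorem 3. An orthonormal basis is its own dual, so it suffices to exclude a pair $\{f_n\}$, $\{\tilde f_n\}$. We study the operators that multiply the $n$th coefficient by the coordinates of $c_n$. Radial symmetry will force them to be first-order differential operators in the frequency domain, and this leads to a contradiction.

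We work entirely in the frequency domain, here using the unitary transform with kernel $e^{-ix\cdot\xi}$, and keep the names $f_n$, $\tilde f_n$ for the transforms. These belong to $H^1$, and each is $e^{-ic_n\cdot\xi}$ times a radial function. Let $\omega_l=\xi_l/|\xi|$. The gradient of a radial function is parallel to $\omega$. Hence there are $g_n,\tilde g_n\in L^2$ such that

$$(i\partial_l-c_{n,l})f_n=\omega_lg_n,\qquad (i\partial_l-c_{n,l})\tilde f_n=\omega_l\tilde g_n,\qquad l=1,\dots,d. \tag{D1}$$

For $u\in L^2$ supported in a compact $K\subset\mathbf R^d\setminus\{0\}$, define

$$Tu=\sum_n\langle u,\tilde g_n\rangle f_n,\qquad \tilde Tu=\sum_n\langle u,g_n\rangle\tilde f_n .$$

Since $\sum_l\omega_l^2=1$, (7) and (D1) show that these maps are bounded from $L^2(K)$ to $L^2$. Put $A_lu=T(\omega_lu)$ and $\tilde A_lu=\tilde T(\omega_lu)$. For $u$ in $\mathcal D=C_c^\infty(\mathbf R^d\setminus\{0\})$, expanding $i\partial_lu$ in the two bases gives

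$$\begin{aligned}
C_lu&:=\sum_nc_{n,l}\langle u,\tilde f_n\rangle f_n=i\partial_lu-A_lu,\\
\tilde C_lu&:=\sum_nc_{n,l}\langle u,f_n\rangle\tilde f_n=i\partial_lu-\tilde A_lu .
\end{aligned}$$

By biorthogonality, for $u,v\in\mathcal D$,

$$\langle C_lu,v\rangle=\langle u,\tilde C_lv\rangle, \tag{D2}$$

$$\langle C_1u,\tilde C_2v\rangle=\langle C_2u,\tilde C_1v\rangle. \tag{D3}$$

*Step 1: $T$ commutes with even functions of direction.* By (D2) and density,

$$\langle T(\omega_lu),v\rangle=\langle u,\tilde T(\omega_lv)\rangle$$

for all $u,v\in L^2$ with compact support away from the origin. Replacing $v$ by $\omega_kv$ makes the right side symmetric in $k$ and $l$. Hence, as operators,

$$\omega_kT\omega_l=\omega_lT\omega_k .$$

Let $U=\sum_k\omega_kT\omega_k$. Multiplying on the left by $\omega_k$ and summing gives $T\omega_l=\omega_lU$. Multiplying on the right by $\omega_l$ and summing gives $\omega_kT=U\omega_k$. Therefore

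$$T\omega_l\omega_k=\omega_lU\omega_k=\omega_l\omega_kT .$$

By the Stone–Weierstrass theorem, $T$ commutes with multiplication by every continuous $b$ on $\mathbf R^d\setminus\{0\}$ such that $b(r\xi)=b(\xi)$ for all real $r\ne0$. The same holds for $\tilde T$. In particular, $Tu$ and $\tilde Tu$ are supported in the double cone generated by the support of $u$.

*Step 2: $A_1$ commutes with $\xi_1$.* Let $b$ be as in Step 1, real and smooth, and put $b_l=\partial_lb$. Then

$$C_l(bu)=bC_lu+ib_lu,$$

and likewise for $\tilde C_l$. Apply (D3) to the pairs $(bu,v)$ and $(u,bv)$, and subtract. The terms containing $b$ itself cancel, leaving

$$\langle ib_1u,\tilde C_2v\rangle-\langle C_1u,ib_2v\rangle=\langle ib_2u,\tilde C_1v\rangle-\langle C_2u,ib_1v\rangle .$$

By (D2), this says that $C_1(b_2u)-b_2C_1u=C_2(b_1u)-b_1C_2u$. The derivative terms on the two sides are equal, so

$$A_1(b_2u)-b_2A_1u=A_2(b_1u)-b_1A_2u. \tag{D4}$$

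Now let $u\in C_c^\infty(\Omega)$, where $\Omega=\{\xi_1\ne0\}$. Choose $b$ equal to $\tau=\xi_2/\xi_1$ on a conic neighborhood of the double cone generated by the support of $u$. On that cone, $b_2=1/\xi_1$ and $b_1=-\tau/\xi_1$. By Step 1, $A_2=\tau A_1$ on functions supported there. With

$$Z=A_1(u/\xi_1)-(A_1u)/\xi_1,$$

equation (D4) becomes $Z=-\tau^2Z$. Hence $Z=0$. Replacing $u$ by $\xi_1u$ gives $A_1(\xi_1u)=\xi_1A_1u$.

*Step 3: The contradiction.* On $C_c^\infty(\Omega)$, the operator $A_1$ commutes with $\xi_1$ and with the ratios $\xi_l/\xi_1$, and hence with all polynomials. Approximating test functions by polynomials, uniformly on compact sets, we find

$$vA_1u=A_1(uv)=uA_1v,\qquad u,v\in C_c^\infty(\Omega).$$

Thus there is a locally square integrable function $a$ on $\Omega$ such that $A_1u=au$. By (D2), $\tilde A_1u=\bar au$.

By definition, $\langle A_1u,\tilde f_n\rangle=\langle u,\omega_1\tilde g_n\rangle$ and $\langle\tilde A_1u,f_n\rangle=\langle u,\omega_1g_n\rangle$. Hence $\omega_1\tilde g_n=\bar a\tilde f_n$ and $\omega_1g_n=af_n$ almost everywhere. Equation (D1) becomes

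$$i\partial_1f_n=(c_{n,1}+a)f_n,\qquad i\partial_1\tilde f_n=(c_{n,1}+\bar a)\tilde f_n .$$

The product $f_n\overline{\tilde f_n}$ belongs to $W^{1,1}(\mathbf R^d)$, and these equations show that its derivative in $\xi_1$ is zero. An integrable function that does not depend on $\xi_1$ vanishes. This contradicts $\langle f_n,\tilde f_n\rangle=1$ and proves Theorem 3.

## References

[1] J. Zhang, G. G. Walter, Y. Miao, and W. N. W. Lee, "Wavelet neural networks for function learning," *IEEE Trans. Signal Processing*, vol. 43, pp. 1485–1497, 1995.

[2] T. Poggio and F. Girosi, "Networks for approximation and learning," *Proc. IEEE*, vol. 78, pp. 1481–1497, 1990.

[3] M. Papadakis, G. Gogoshin, I. A. Kakadiaris, D. J. Kouri, and D. K. Hoffman, "Nonseparable radial frame multiresolution analysis in multidimensions," *Numer. Funct. Anal. Optim.*, vol. 24, 2003.

[4] J. R. Romero, S. K. Alexander, S. Baid, S. Jain, and M. Papadakis, "The geometry and the analytic properties of isotropic multiresolution analysis," *Adv. Comput. Math.*, vol. 31, 2009.

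[5] I. Khalidov, M. Unser, and J. P. Ward, "Operator-like wavelet bases of $L_2(\mathbb R^d)$," *J. Fourier Anal. Appl.*, vol. 19, 2013.

[6] H. Rauhut and M. Rösler, "Radial multiresolution in dimension three," *Constr. Approx.*, vol. 22, 2005.

[7] E. T. Tomboulis, "Wavelet field decomposition and UV 'opaqueness'," arXiv:2104.04098, 2021.

[8] B. Fuglede, "Commuting self-adjoint partial differential operators and a group theoretic problem," *J. Funct. Anal.*, vol. 16, pp. 101–121, 1974.

[9] A. Iosevich, N. Katz, and S. Pedersen, "Fourier bases and a distance problem of Erdős," *Math. Res. Lett.*, vol. 6, pp. 251–255, 1999.

[10] M. Viazovska, "The sphere packing problem in dimension 8," *Ann. Math.*, vol. 185, pp. 991–1015, 2017.

[11] D. Radchenko and M. Viazovska, "Fourier interpolation on the real line," *Publ. Math. IHÉS*, vol. 129, pp. 51–81, 2019.

[12] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, and M. Viazovska, "Universal optimality of the $E_8$ and Leech lattices and interpolation formulas," *Ann. Math.*, vol. 196, pp. 983–1082, 2022.

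[13] A. Kulikov, F. Nazarov, and M. Sodin, "Fourier uniqueness and non-uniqueness pairs," arXiv:2306.14013, 2023.

[14] G. Battle, "Heisenberg proof of the Balian–Low theorem," *Lett. Math. Phys.*, vol. 15, pp. 175–177, 1988.

[15] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. New York: Springer, 1999.

[16] C. de Boor, R. A. DeVore, and A. Ron, "Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$," *Trans. Amer. Math. Soc.*, vol. 341, pp. 787–806, 1994.

[17] B. Ya. Levin, *Lectures on Entire Functions*. Providence, RI: Amer. Math. Soc., 1996.

[18] J. Pila, "Density of integral and rational points on varieties," *Astérisque*, vol. 228, pp. 183–187, 1995.

[19] J. W. S. Cassels, *Rational Quadratic Forms*. London: Academic Press, 1978.

[20] W. Duke and R. Schulze-Pillot, "Representation of integers by positive ternary quadratic forms and equidistribution of lattice points on ellipsoids," *Invent. Math.*, vol. 99, pp. 49–57, 1990.
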